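# OPTIMAL SELECTION OF A MONOTONE SUBSEQUENCE UNDER A WIDTH CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## Abstract

An increasing subsequence is to be chosen from $n$ independent observations with a common, known, continuous distribution. The best expected length is asymptotic to $\sqrt{2n}$ for an on-line selector and to $2\sqrt n$ for a prophet. We solve a family of problems joining these two. A selection has *width* $k$ if, after each observation, the selector can name $k$ consecutive integers, one of which will prove to be the number of items selected up to that time. Width 1 is on-line selection. We prove that the optimal expected length $E_n(k)$ satisfies

$$0\le 2\sqrt{\frac{kn}{k+1}}-E_n(k)\le C\sqrt k\,\Big(1+\log\frac{n}{k^3}\Big),\qquad 1\le k\le n^{1/3},$$

where $C$ is an absolute constant. For fixed $k$ we find the exact coefficient of $\log n$, and for $k=o(n^{1/3})$ we obtain a normal limit with explicit variance.

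The method is to wrap the problem round a circle. For last-passage percolation with arbitrary i.i.d. weights it gives an exact result: the best adaptively steered band of width $k$ earns, in distribution, the unconstrained optimum on a cylinder of circumference $k$.

ON-LINE DECISION; LONGEST INCREASING SUBSEQUENCE; THRESHOLD RULE; ADAPTIVE BAND

## 1. Introduction

Independent random variables $X_1,\dots,X_n$ with a common, known, continuous distribution are inspected in turn, and an increasing subsequence of greatest expected length is wanted. We may take the distribution to be uniform on $[0,1]$. If each item must be accepted or rejected on-line, the optimum is asymptotic to $\sqrt{2n}$, as Samuels and Steele [19] showed. A prophet takes a longest increasing subsequence, whose length $\ell_n$ has mean asymptotic to $2\sqrt n$ [17], [22].

Coffman, Flatto and Weber [9] noticed that the on-line problem is equivalent to selecting uniform items under a sum constraint, where the prophet has no asymptotic advantage. The on-line problem can thus be solved by exchanging its own prophet for a weaker one. Here we ask how much indecision is needed to pass from the constant $\sqrt2$ to the constant 2. We answer by finding the right prophet for each degree of indecision.

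Let $N_t$ be the number of items among the first $t$ that belong to the final selection, which may depend on all $n$ observations. The selection has *width* $k$ if there are integers $a_t$, each determined by the first $t$ observations and possibly by independent randomization, such that

$$a_t\le N_t<a_t+k,\qquad 0\le t\le n. \tag{1}$$

Equivalently, the selector extends and discards provisional subsequences on-line, and the lengths of those in hand must differ by less than $k$. Width 1 is on-line selection, and width $n+1$ is no restriction. Let $E_n(k)$ be the largest value of $EN_n$ over increasing selections of width $k$.

Our main result is the pair of inequalities displayed in the abstract (Theorems 2 and 3). The left-hand one holds for all $n$ and $k$. A selector of fixed width $k$ therefore obtains asymptotically the fraction $\sqrt{k/(k+1)}$ of the prophet's length, and

$$2\sqrt n-E_n(k)\sim \sqrt n/k\qquad\text{if } k\to\infty \text{ and } k=o(n^{1/3}).$$

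The choice $k=1$ gives the Samuels–Steele theorem. The choice $k=\lfloor n^{1/3}\rfloor$, together with the upper bound, gives $E\ell_n=2\sqrt n-O(n^{1/6})$, which is the true order of the error [4].

Finer results involve the numbers

$$\kappa_k=\frac{4^k(k!)^2}{(2k+1)!}\sim\frac12\sqrt{\frac\pi k}.$$

For fixed $k$ we prove (Theorem 5) that

$$E_n(k)=2\sqrt{\frac{kn}{k+1}}-\Big(\frac{(k+1)\kappa_k}{16}+o(1)\Big)\log n. \tag{2}$$

Whenever $k=o(n^{1/3})$, the optimal length is asymptotically normal with variance parameter $\kappa_k\sqrt{kn/(k+1)}$ (Theorem 4). For $k=1$ these facts were known: the term $\frac1{12}\log n$, with a bounded remainder, is found in [20], [14], and the normal limit in [7], [2]. The case $k=2$ settles the problem in which a single item may be held undecided. Its value is $\sqrt{8n/3}-(\frac1{10}+o(1))\log n$.

The lower bounds come from a threshold rule. The selector plays patience sorting with $k$ open piles, and ignores any item that exceeds the top of the oldest open pile by more than a threshold.

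The underlying principle needs no special distribution. For additive rewards forming independent, exchangeable rows, Theorem 1 identifies a stochastically optimal rule of width $k$ for every finite horizon. It compares the scores at the two ends of the band and drops the smaller. Suzuki and Kasahara [21] proposed this kind of steering as a heuristic for sequence alignment. Theorem 1 proves it optimal for i.i.d. scores, though it does not cover the dependent scores of actual alignments.

The closest earlier work with a width parameter appears to be that of Dey, Joseph and Peled [11]. They confine an increasing path to a fixed strip, obtain the orders of its deficit and variance up to subpolynomial factors, and prove a normal limit. Our band is chosen adaptively and optimally, and this makes exact constants possible.

Several ingredients have precedents. Gnedin [13] gave a coupling for the equivalence in [9], and lifting an exploration from a quotient graph is familiar in percolation [5]. Our circular process is Hammersley's process on a circle [1]. Variances for other growth models on a circle were computed in [10] and [15], and the latter also averages against an independent stationary profile. Comparison with a slightly different density comes from [8], recomputed thresholds from [3], and logarithmic test functions from [14].

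## 2. The Bellman recursion and an optimal band

We first treat additive rewards, where the idea is plainest. If $j$ items have been selected before time $t$, let $w_t(j,0)$ be the reward for rejecting item $t$ and $w_t(j,1)$ the reward for accepting it. Write $w_t(j)$ for this pair. The row $(w_t(j))_{j\in\mathbb Z}$ is revealed at time $t$. Assume that the rows are independent and that each is exchangeable in $j$.

A selection is now any path $N$ with $N_0=0$ and increments 0 or 1. Its reward, and the reward of the *circular prophet*, are

$$W(N)=\sum_{t=1}^n w_t(N_{t-1},N_t-N_{t-1}),\qquad W_k^\circ=\max_N\sum_{t=1}^n w_t(N_{t-1}\bmod k,\;N_t-N_{t-1}).$$

The *end rule* starts with $a_0=0$, $v_0(0)=0$ and $v_0(j)=-\infty$ for $j\ne0$. At time $t$, with $a=a_{t-1}$, it computes

$$v_t(j)=\max\{v_{t-1}(j)+w_t(j,0),\;v_{t-1}(j-1)+w_t(j-1,1)\}. \tag{3}$$

These values are $-\infty$ outside $[a,a+k]$. The rule resets the smaller of $v_t(a)$ and $v_t(a+k)$ to $-\infty$, choosing the latter in a tie. The other $k$ indices form the new band $[a_t,a_t+k)$. At time $n$ it traces back a path from the largest value.

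*Theorem 1.* For every selection of width $k$, $W(N)$ is stochastically at most $W_k^\circ$. Under the end rule, $W(N)$ has the same distribution as $W_k^\circ$.

*Proof.* For $0\le r<k$ let $\tilde w_t(r)=w_t(j)$, where $j$ is the member of $[a_{t-1},a_{t-1}+k)$ congruent to $r$ modulo $k$. The band is known before row $t$ is revealed. Hence, given the past, $(\tilde w_t(r))_{0\le r<k}$ has the law of $(w_t(r))_{0\le r<k}$. The circular prophet's reward $\tilde W$ for the array $\tilde w$ is therefore distributed as $W_k^\circ$. By (1),

$$W(N)=\sum_t\tilde w_t(N_{t-1}\bmod k,\;N_t-N_{t-1})\le\tilde W.$$

Under the end rule, let $\tilde v_t(r)$ be the value of $v_t$ at the member of the band congruent to $r$. Before the reset,

$$v_t(a)=v_{t-1}(a)+w_t(a,0),\qquad v_t(a+k)=v_{t-1}(a+k-1)+w_t(a+k-1,1).$$

The two indices are congruent, and the larger value is kept. So $\tilde v$ and $\tilde w$ satisfy (3) at every residue modulo $k$. This is the circular prophet's recursion, and thus $W(N)=\tilde W$. ∎

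*Remarks.* The optimal rule uses neither the distribution nor the horizon. Since a selection of width $k$ also has width $k+1$, it follows that $W_k^\circ$ increases stochastically with $k$.

If $w_t(j)=(0,1-\theta X_t)$ for all $j$, we have the Lagrangian form of the problem in [9]. Wrapping then changes nothing, so width 1 already matches the true prophet. Rows with i.i.d. entries give directed last-passage percolation, with weights on edges or on vertices.

## 3. A circular process and the upper bound

We return to monotone subsequences. The letter $C$ denotes absolute constants, and null events are ignored. Given a length $L>0$, put

$$\lambda=\frac k{k+1},\qquad \theta=\frac kL,\qquad \mu=\frac L{k+1}.$$

An increasing subsequence of length $j$ ending at $x$ is represented by the pair $(j,x)$, with *level* $j$ and *position* $x$. A *state* is a finite non-empty set of pairs whose levels differ by less than $k$. Its least position is its *base*.

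A *policy* is an adapted sequence of states $\mathcal A_t$, with bases $b_t$, in which each member of $\mathcal A_t$ either belongs to $\mathcal A_{t-1}$ or equals $(j+1,\hat X_t)$ for some $(j,x)\in\mathcal A_{t-1}$ with $x<\hat X_t$. Here $\hat X_t$ is the number in $(b_{t-1},b_{t-1}+1]$ congruent to $X_t$ modulo 1. Given the past, it is uniform on that interval. This device lets a policy run beyond position 1. While the positions stay in $[0,1]$, every item used has $\hat X_t=X_t$.

For $0\le c\le1$, let $E_n(k,c)$ be the greatest expected top level of $\mathcal A_n$ over policies that start from $\{(0,0)\}$ and keep all positions in $[0,c]$. Each step offers finitely many choices, so backward induction supplies an optimal policy depending measurably on $c$.

We have $E_n(k,1)=E_n(k)$. Given a selection satisfying (1), keep at each step all available pairs with level in $[a_t,a_t+k)$. These include the pair representing the selection so far. Conversely, tracing back a top pair of $\mathcal A_n$ gives a selection satisfying (1), with $a_t$ the lowest level of $\mathcal A_t$.

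A *configuration* is a non-decreasing sequence $\xi=(\xi_j)_{j\in\mathbb Z}$ with $\xi_{j+k}=\xi_j+L$. It describes $k$ points on a circle of length $L$. To *insert* $u$, find the $j$ with $\xi_{j-1}<u\le\xi_j$, and replace $\xi_{j+mk}$ by $u+mL$ for every integer $m$. The result $\xi^u$ satisfies

$$\xi^u_j=\min\{\xi_j,\ \text{the least member of } u+L\mathbb Z \text{ exceeding } \xi_{j-1}\}.$$

Hence insertion never raises a coordinate, and it preserves the coordinatewise order between configurations.

We say that $\xi$ *covers* $\mathcal A$ if $\xi_j\le x$ for all $(j,x)\in\mathcal A$. The largest configuration covering $\mathcal A$ is its *envelope*,

$$\zeta_j=\min\{x+mL:\ (i,x)\in\mathcal A,\ m\in\mathbb Z,\ i+mk\ge j\}. \tag{4}$$

*Lemma 1.* Take any policy, and let $\xi(0)$ cover $\mathcal A_0$. At time $t$ insert $\hat X_t$ if $\hat X_t<b_{t-1}+L$, and otherwise do nothing. Then $\xi(t)$ covers $\mathcal A_t$ for all $t$.

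*Proof.* Only a new pair $(j+1,\hat X_t)$ needs checking. By induction $\xi_j(t-1)<\hat X_t$, so inserting $\hat X_t$ makes $\xi_{j+1}\le\hat X_t$. If $\hat X_t$ is not inserted, take a pair $(i,b_{t-1})\in\mathcal A_{t-1}$. The width constraint gives $j+1\le i+k$, and so

$$\xi_{j+1}\le\xi_i+L\le b_{t-1}+L\le\hat X_t.\qquad ∎$$

If $L\le1$, the inputs to $\xi(t)$ are i.i.d., whatever the policy: with probability $L$ a uniform point of the circle is inserted, and otherwise nothing happens. We then call $\xi(t)$ a *circular process*.

To measure its progress, take $U_1,\dots,U_k$ independent and uniform on $[0,1)$, and let

$$\Pi(x)=\sum_{i=1}^k\lfloor x/L+U_i\rfloor .$$

This function counts $k$ independent uniform points on the circle. It has stationary increments, $E\Pi(x)=\theta x$, and $\Pi(x+L)=\Pi(x)+k$. Define

$$V_L(\mathcal A)=E_\Pi\max_{(j,x)\in\mathcal A}\{j-\Pi(x)\},\qquad h(\mathcal A)=\max_{(j,x)\in\mathcal A}\{j-\theta x\}.$$

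The same definitions apply to a configuration, viewed as the set of pairs $(j,\xi_j)$. Raising a position cannot increase $V_L$, and adding $s$ to all positions subtracts $\theta s$. By (4), a state and its envelope have the same value of $V_L$.

The Dvoretzky–Kiefer–Wolfowitz inequality [18] states that $\sup_x|\Pi(x)-\theta x|$ exceeds $r\sqrt k$ with probability at most $2e^{-2r^2}$. Consequently

$$h\le V_L\le h+C\sqrt k. \tag{5}$$

For a state with base $b$, put $R_L=V_L+kb/L$. This number lies between the lowest and the highest level. Moreover,

$$|R_{L'}(\mathcal A)-R_L(\mathcal A)|\le2k|\delta|\qquad\text{if } L'=L/(1+\delta),\quad|\delta|\le\tfrac12. \tag{6}$$

To see this, discard the pairs with $x\ge b+2L$, which affect neither value. Changing $L$ to $L'$ has the same effect on $V_L$ as multiplying the positions by $1+\delta$. That moves each remaining position by $\delta b$, to within $2|\delta|L$.

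The constant $k/(k+1)$ comes from the next identity, whose right side does not depend on the configuration.

*Lemma 2.* Let $\Delta(\xi,u)=V_L(\xi^u)-V_L(\xi)$. Then $\Delta(\xi,u)$ is the probability that, on going once round the circle to the right from $u$, the points of $\Pi$ met so far are never outnumbered by those of $\xi$. For every $\xi$,

$$\int_0^L\Delta(\xi,u)\,du=\frac L{k+1}. \tag{7}$$

*Proof.* Let $\xi_{j-1}<u\le\xi_j$ and $H=\max_i\{i-\Pi(\xi_i)\}$. After insertion the maximum is $\max\{H,j-\Pi(u)\}$. Since $j-\Pi(u)\le j-\Pi(\xi_{j-1})\le H+1$, it rises by 0 or 1. It rises precisely when $j-1-\Pi(u)\ge i-\Pi(\xi_i)$ for $j\le i<j+k$, that is, when

$$\Pi(\xi_{j+r-1})-\Pi(u)\ge r,\qquad r=1,\dots,k.$$

This is the first assertion.

Now let $u$ be uniform on the circle. Call $u$ and the points of $\Pi$ white, and the points of $\xi$ black. The cycle lemma [12] says that, in any circular arrangement of $k+1$ white and $k$ black points, exactly one white point has the following property: on reading the other $2k$ points in order from it, white is never outnumbered. The white points are exchangeable, so this point is $u$ with probability $1/(k+1)$. ∎

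Apply Lemmas 1 and 2 for one step, starting from the envelope of the current state. They show that $V_L(\mathcal A_t)-\mu t$ is a supermartingale, for every policy and every $L>0$. For a circular process,

$$M_t=V_L(\xi(t))-V_L(\xi(0))-\mu t$$

is a martingale with increments bounded by 1. If $L\le 1$ and $\xi(0)$ is the envelope of $\mathcal A_0$, then

$$V_L(\mathcal A_t)=V_L(\mathcal A_0)+\mu t+M_t-G_t, \tag{8}$$

where $G_t=V_L(\xi(t))-V_L(\mathcal A_t)$ is a non-negative submartingale.

*Theorem 2.* For all $n,k\ge1$ and $0<c\le1$, we have $E_n(k,c)\le2\sqrt{\lambda nc}$.

*Proof.* If the positions do not exceed $c$, the top level of $\mathcal A_n$ is at most $V_L(\mathcal A_n)+\theta c$, by (5). From any initial state its mean is therefore at most

$$V_L(\mathcal A_0)+\mu n+\theta c. \tag{9}$$

For $\mathcal A_0=\{(0,0)\}$ the first term vanishes. Choose

$$L=\sqrt{k(k+1)c/n},\qquad\text{so that}\qquad \mu n=\theta c=\sqrt{\lambda nc}. \tag{10}$$

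This gives the bound. ∎

## 4. Fluctuation estimates

In this section $L\le1$, and initial configurations are independent of the input. A configuration is called *uniform* if its $k$ points on the circle are independent and uniformly distributed.

*Lemma 3.* If $\xi(0)$ is uniform, then so is each $\xi(t)$, and $EM_t^2=(\kappa_k\mu-\mu^2)t$.

*Proof.* Insertion adds a uniform point and removes its successor. Given the set of $k+1$ points, each is equally likely to be the new one, and hence to be the one removed. Thus uniformity is preserved.

To compute $E\Delta^2$ for uniform $\xi$ and $u$, use Lemma 2 with two independent copies of $\Pi$. Reading round the circle from $u$ gives a uniformly random word with $k$ letters of each of three kinds. We need the probability that in no prefix does the third kind outnumber either of the other two. By Kreweras's formula [16], [6], the number of such words is

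$$\frac{4^k}{(k+1)(2k+1)}\binom{3k}{k}.$$

Dividing by $(3k)!/(k!)^3$ gives $E\Delta^2=\kappa_k/(k+1)$. Each increment of $M$ therefore has variance $\kappa_k\mu-\mu^2$. ∎

We shall use the John–Nirenberg inequality in the following form.

*Lemma 4.* Let $Z_0,\dots,Z_T$ be a martingale with increments bounded by $\beta$, and suppose that $E(|Z_T-Z_t|\mid\mathcal F_t)\le\beta$ for all $t$. Then $P(|Z_T-Z_0|\ge3\beta i)\le2^{-i}$ for $i=1,2,\dots$.

*Proof.* The hypothesis extends to stopping times. By Doob's inequality, after any stopping time the conditional probability that $Z$ moves a distance $2\beta$ is at most $\frac12$. When it first does so, it has moved less than $3\beta$. The event in question requires $i$ successive moves of this kind. ∎

*Lemma 5.* Let $M$ and $\tilde M$ belong to two circular processes with the same input.

(i) $|M_t-\tilde M_t|\le Ck$.

(ii) If the second process starts uniform, then $E|M_t-\tilde M_t|\le C\sqrt k$.

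(iii) $P\big(|M_t|\ge Ci\sqrt{\kappa_k\mu t+k}\big)\le2^{-i}$ for $i=1,2,\dots$.

*Proof.* Let the initial configurations be $\xi$ and $\eta$, and put

$$D=\max_j(j-\theta\eta_j)-\min_j(j-\theta\eta_j).$$

Shifting the indices of $\eta$ does not change $\tilde M$. We may therefore arrange that

$$h(\xi)\le\min_j(j-\theta\eta_j)<h(\xi)+1.$$

Then $\eta\le\xi$. This order persists, so $V_L(\xi(t))\le V_L(\eta(t))$. By (5), $V_L(\eta)-V_L(\xi)\le D+C\sqrt k$, and hence

$$M_t-\tilde M_t\le D+C\sqrt k.$$

We always have $D\le k$, which gives (i) by symmetry. For uniform $\eta$, the Dvoretzky–Kiefer–Wolfowitz inequality gives $ED\le C\sqrt k$. Since $M_t-\tilde M_t$ has mean zero, its absolute mean is twice the mean of its positive part. This proves (ii).

By (ii) and Lemma 3, $E|M_t|\le C\sqrt{\kappa_k\mu t+k}$ from every initial configuration. The Markov property and Lemma 4 now give (iii). ∎

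## 5. A threshold rule

Call a state *regular* if it has the form $\{(j,x_j):a\le j\le a'\}$ with

$$b=x_a<x_{a+1}<\dots<x_{a'}<b+L.$$

The *threshold rule* acts on such a state as follows. If $\hat X_t\ge b+L$, it does nothing. Otherwise it finds the largest $j$ with $x_j<\hat X_t$ and sets $x_{j+1}=\hat X_t$. If there are now $k+1$ pairs, it deletes the lowest. The new state is again regular.

The envelope of a regular state has $\zeta_j=x_j$ for $a\le j\le a'$, and $\zeta_j=b+L$ for $a'<j\le a+k$. Thus the rule changes the envelope exactly by inserting $\hat X_t$. In other words,

$$G_t=0\quad\text{under the threshold rule}. \tag{11}$$

What remains is to control the positions. For any policy put

$$Q_t=\theta(b_t-b_0)-\mu t.$$

*Lemma 6.* Let $L\le\frac12$, and run the threshold rule from any regular state. For every stopping time $\tau\le T$,

$$EQ_\tau^2\le C\big(k^2+\sqrt k\,\mu T\big).$$

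*Proof.* Let $L'=L/(1+\delta)$ with $|\delta|\le\frac12$. Apply (8) to this same policy with each of the lengths $L$ and $L'$, writing $M'$ for the second martingale. By (11) and (6),

$$\mu t+M_t-\delta\theta(b_t-b_0)-4k|\delta|\le V_{L'}(\mathcal A_t)-V_{L'}(\mathcal A_0)\le\frac{\mu t}{1+\delta}+M'_t .$$

Hence

$$-\delta Q_t\le4k|\delta|+2\delta^2\mu t+M'_t-M_t. \tag{12}$$

Taking expectations and letting $\delta\to0$ from either side gives $|EQ_t|\le4k$ for all $t$.

If $\mu t\le k^{3/2}$, then $E|M_t|+E|M'_t|\le C\sqrt k$ by Lemma 5(iii). Taking $\delta=\pm1/(2\sqrt k)$ in (12) gives $E|Q_t|\le Ck$ for these $t$. Both bounds hold from every regular state.

Let $Z_t=E(Q_T\mid\mathcal F_t)$. The first bound and the Markov property give $|Z_t-Q_t|\le4k$. The base moves by less than $L$ in one step, so the increments of $Z$ are bounded by $9k$.

Divide time into blocks of $\lfloor k^{3/2}/\mu\rfloor$ steps. By the second bound and Lemma 4, the increment of $Z$ over a block has second moment at most $Ck^2$. These increments are orthogonal, and there are at most $1+2\mu Tk^{-3/2}$ of them. Optional stopping completes the proof. ∎

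## 6. Limit laws for $E_n(k)$ and $N_n$

*Theorem 3.* For $1\le k\le n^{1/3}$,

$$E_n(k)\ge2\sqrt{\lambda n}-C\sqrt k\,\big(1+\log(n/k^3)\big).$$

*Proof.* The idea is to use a fixed threshold until the problem has halved in size, and to show that each halving costs $O(\sqrt k)$. Define

$$d_k(\nu)=\sup\{2\sqrt{\lambda nc}-E_n(k,c):\ nc\le\nu\}.$$

Suppose that $nc\ge8k^3$. Choose $L$ as in (10) and put $z=\sqrt{\lambda nc}$. Then $L\le c/2$ and $z\ge2k^{3/2}$.

Run the threshold rule from $\{(0,0)\}$ until time $\tau$, the smaller of $\lceil n/2\rceil$ and the first $t$ with $b_t>c-L$. No position has exceeded $c$ by then. Keep only a pair $(j,x)$ maximizing $j-\theta x$, and continue optimally with the later items that lie in $(x,c]$. Put

$$A=\mu(n-\tau),\qquad B=\theta(c-x).$$

By (5), (8), (11) and optional stopping,

$$Ej\ge E(\mu\tau+\theta x)-C\sqrt k=2z-E(A+B)-C\sqrt k.$$

Whichever way $\tau$ is reached, $(n-\tau)(c-x)\le nc/2$. The continuation therefore has conditional mean at least $2\sqrt{AB}-d_k(nc/2)$, and so

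$$2z-E_n(k,c)\le d_k(nc/2)+C\sqrt k+E(\sqrt A-\sqrt B)^2 .$$

Now $A\ge z/3$ and $|A-B|\le|Q_\tau|+k$. By Lemma 6, the last term is at most

$$3E(|Q_\tau|+k)^2/z\le C(k^2/z+\sqrt k)\le C\sqrt k.$$

Writing $e_k=d_k(8k^3)$, we conclude by induction that

$$d_k(2^i\cdot8k^3)\le e_k+Ci\sqrt k,\qquad i\ge0. \tag{13}$$

It remains to bound $e_k$. For $k\ge2$ let $l=\lceil k/2\rceil$. A policy of width $l$ also has width $k$, and $1-\sqrt{l/(l+1)}\le1/(2l)$. Hence, by (13) for width $l$,

$$e_k\le d_l(64l^3)+\sqrt{8k^3}/l\le e_l+C\sqrt k.$$

Since $l\le2k/3$ and $e_1\le4$, it follows that $e_k\le C\sqrt k$. Substitution in (13) proves the theorem. ∎

*Theorem 4.* Let $k=k(n)=o(n^{1/3})$ and $\rho_n^2=\kappa_k\sqrt{\lambda n}$. For any increasing selections of width $k$ with $EN_n=2\sqrt{\lambda n}-o(\rho_n)$, and in particular for optimal ones,

$$\frac{N_n-2\sqrt{\lambda n}}{\rho_n}\xrightarrow{\ \mathrm D\ }\mathcal N(0,1).$$

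*Proof.* The ratio $\rho_n/\sqrt k$ has the order of $(n/k^3)^{1/4}$, which tends to infinity. Optimal selections thus satisfy the hypothesis, by Theorem 3.

Choose $L$ as in (10) with $c=1$. By (5) and (8), the variable $2\sqrt{\lambda n}+M_n-N_n$ is non-negative. Its mean is $o(\rho_n)$, so it suffices to prove the normal limit for $M_n/\rho_n$.

Choose integers $r\to\infty$ with $r\sqrt k=o(\rho_n)$, and divide time into $r$ blocks whose lengths differ by at most 1. On the $i$th block, run a new circular process from an independent uniform configuration, using the given input. Let $Y_i$ be the final value of its martingale. The $Y_i$ are independent with mean zero. By Lemma 3 their variances add to $(\kappa_k\mu-\mu^2)n\sim\rho_n^2$. Lemma 5 gives

$$E\Big|M_n-\sum_iY_i\Big|\le Cr\sqrt k=o(\rho_n),\qquad \sum_iEY_i^4\le Cr\big(\rho_n^2/r+k\big)^2=o(\rho_n^4).$$

Lyapunov's theorem now applies. ∎

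## 7. The logarithmic term

In this section $k$ is fixed, and all constants may depend on it. Put

$$\omega=(k+1)\kappa_k/2.$$

The logarithmic term is the cost of fluctuations in the base. We first compute these fluctuations for the threshold rule, and then show that no nearly optimal policy can reduce them.

A *marked process* is a circular process together with an index $a_t$ that rises by 1 exactly when the point carrying that index is replaced. The threshold rule produces one, with $a_t$ its lowest level and $\xi_{a_t}(t)=b_t$.

*Lemma 7.* There is a mean-zero function $Q_t^*$ of the first $t$ inputs such that every marked process satisfies

$$\theta\big(\xi_{a_t}(t)-\xi_{a_0}(0)\big)-\mu t=Q_t^*+O(1). \tag{14}$$

As $L\to0$ and $\mu t\to\infty$, the variables $Q_t^*/\sqrt{\mu t}$ have uniformly exponential tails, and $E(Q_t^*)^2\sim\omega\mu t$.

*Proof.* Suppose first that $k\ge2$, and delete the marked point. Thus $\xi^-_j=\xi_j$ for $a<j<a+k$, and this is extended to a configuration of $k-1$ points on the same circle.

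An insertion that replaces an unmarked point acts in the same way on $\xi^-$. An insertion that replaces the marked point passes the mark to the next point. So $\xi^-$ again gains the new point and loses its successor. Hence $\xi^-$ is a circular process with the same input. Let $M^-$ be its martingale.

The values of $V_L$ for the two processes are $a-k\xi_a/L+O(1)$ and $a-(k-1)\xi_a/L+O(1)$. Their drifts are $L/(k+1)$ and $L/k$. Subtraction gives (14) with

$$Q_t^*=k(M_t^--M_t). \tag{15}$$

By Lemma 5(i), both martingales in (15) may be computed from fixed initial configurations. For $k=1$ the same formula holds, with $M_t^-$ the centred number of insertions and $\kappa_0=1$. The tail bound follows from Lemma 5(iii).

To find the variance we need one covariance. Put $\Lambda=\mu t$, $\delta=1/\Lambda$ and $L'=L/(1+\delta)$. Start the threshold rule with $x_0=0$ and with $x_1,\dots,x_{k-1}$ uniform order statistics on $(0,L)$. Let $M$ now be the martingale of its envelope $\xi$.

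The configuration $\xi'(0)=\xi(0)/(1+\delta)$ has period $L'$ and covers the initial state. Run it as in Lemma 1, with martingale $M'$. Both initial configurations are uniform up to a rotation, which does not affect the laws of the martingales. By Lemma 3,

$$E(M_t')^2-EM_t^2\to-\kappa_k. \tag{16}$$

Since $V_{L'}(\xi'(0))=V_L(\xi(0))$ and $\delta^2\Lambda=\delta$, Lemma 1 and (6) give

$$0\le G':=V_{L'}(\xi'(t))-V_{L'}(\mathcal A_t)=M'_t-M_t+\delta Q_t+O(\delta). \tag{17}$$

By (14), $EQ_t=O(1)$, and so $EG'=O(\delta)$. The variable $S=|M_t|+|M'_t|+|Q_t|$ has exponential tails on the scale $\sqrt\Lambda$, and $G'\le S+O(1)$. Splitting according to whether $S\le\Lambda^{2/3}$ shows that $E(G'S)\to0$. Two applications of (17) now yield

$$E(M_t')^2-EM_t^2=-\delta E\big[Q_t(M'_t+M_t)\big]+o(1)=-2\delta E(Q_tM_t)+o(1).$$

Comparison with (16) gives $2E(Q_tM_t)\sim\kappa_k\Lambda$.

Finally, $kM_t^-=kM_t+Q_t+O(1)$. By Lemmas 3 and 5(i), and because $\kappa_{k-1}=\kappa_k(2k+1)/(2k)$,

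$$k^2E(M_t^-)^2\sim k(k+1)\kappa_{k-1}\Lambda=(k+1)(k+\tfrac12)\kappa_k\Lambda .$$

Therefore $EQ_t^2\sim\big[(k+1)(k+\frac12)-k^2-k\big]\kappa_k\Lambda=\omega\Lambda$. By (14), the same holds for $Q_t^*$. ∎

*Lemma 8.* Let $L\le1/\Lambda$ and $t=\lceil\Lambda/\mu\rceil$. As $\Lambda\to\infty$, uniformly over initial states and over policies with $EG_t\le\Lambda^{-4k}$,

$$EQ_t^2\ge(\omega-o(1))\Lambda .$$

*Proof.* Put $\varepsilon=\Lambda^{-3}$ and $t_1=\lceil\sqrt\Lambda/\mu\rceil$. Let $\Gamma$ be the event that all the following hold up to time $t$:

(a) $G_s<\varepsilon^k$ for all $s$;

(b) every point of $\xi(0)$ has been replaced by time $t_1$;

(c) any two inserted points are more than $\varepsilon L$ apart on the circle;

(d) no $\hat X_s$ lies in $[b_{s-1}+L,\;b_{s-1}+L+\varepsilon L]$.

Condition (a) fails with probability at most $\Lambda^{-k}$, by Doob's inequality. Conditions (c) and (d) fail with probability $O(\varepsilon\Lambda^2)$. For (b), note that $k$ successive insertions falling in increasing order in the longest gap replace all the points. This has probability at least $k^{-k}/k!$, and the number of insertions by time $t_1$ tends to infinity in probability. Thus $P(\Gamma)\to1$.

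Assume that $\Gamma$ occurs. Let $t_1\le s\le t$, and let $\zeta(s)$ be the envelope of $\mathcal A_s$. We claim that, at time $s$,

$$\xi_j\le\zeta_j\le\xi_j+\varepsilon L<\xi_{j+1}\qquad\text{for all } j. \tag{18}$$

Only the middle inequality needs proof. Suppose it fails at $j$. With probability $\varepsilon^k$, all the points of $\Pi$ lie in $(\xi_j,\xi_j+\varepsilon L]$. In that case $i-\Pi(\zeta_i)\le j-1-\Pi(\xi_j)$ for $j\le i<j+k$. This gives $G_s\ge\varepsilon^k$, contrary to (a).

By (18), $\zeta$ is strictly increasing, so (4) shows that every residue modulo $k$ occurs as a level of $\mathcal A_s$. The levels are therefore $k$ consecutive integers, beginning at some $a_s$. The least position at level $j$ is $\zeta_j$, and $b_s=\zeta_{a_s}$.

Let $s>t_1$ and $a=a_{s-1}$. The lowest level cannot fall and the highest rises by at most 1, so $a_s$ is $a$ or $a+1$. If $\xi_a$ is replaced at step $s$, it falls by more than $\varepsilon L$. Then $\zeta_a(s)<b_{s-1}\le b_s$, which forces $a_s=a+1$.

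Conversely, if $a_s=a+1$, then level $a+k$ is new, and

$$\hat X_s=\zeta_{a+k}(s)\le\xi_{a+k}(s)+\varepsilon L\le b_{s-1}+L+\varepsilon L.$$

By (d), $\hat X_s$ was inserted. By (c) and (18) it equals $\xi_{a+k}(s)$, so $\xi_a$ was replaced.

Thus, on $\Gamma$, the pair $(\xi(s),a_s)$ evolves as a marked process after time $t_1$. By (14) and (18),

$$Q_t=Y+O(1)\quad\text{on }\Gamma,\qquad Y=Q_{t_1}+Q^*,$$

where $Q^*$ is formed from the inputs in $(t_1,t]$.

Given $\mathcal F_{t_1}$, the second moment of $Y$ is $Q_{t_1}^2+E(Q^*)^2\ge(\omega-o(1))\Lambda$. By Lemma 7, its conditional fourth moment is at most a constant times the square of its conditional second moment. The Cauchy–Schwarz inequality then gives

$$E(Y^2;\Gamma\mid\mathcal F_{t_1})\ge(\omega-o(1))\Lambda\,\big(1-C\,P(\Gamma^c\mid\mathcal F_{t_1})^{1/2}\big).$$

Taking expectations proves the lemma. ∎

*Theorem 5.* For each fixed $k$, the expansion (2) holds as $n\to\infty$.

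*Proof.* Consider a policy with positions in $[0,1]$. When $m$ items remain and the state is $\mathcal A$, with base $b$, put

$$z=\sqrt{\lambda m(1-b)},\qquad L=k(1-b)/z,\qquad \Phi=R_L(\mathcal A)+2z-\gamma\log(1+z).$$

Here $\gamma>0$ is a constant, and $\mu m=\theta(1-b)=z$. We shall choose $\Lambda$ large, and then $z_0\ge\Lambda^2$ large. While $z\ge z_0$, observe the policy in blocks of $t=\lceil\Lambda/\mu\rceil$ steps, recomputing $L$ at the start of each block.

Within a block, expectations are conditional on its start, and primes denote values at its end. Put $A=z-\mu t$ and $B=\theta(1-b')=A-Q_t$. Then $A,B\le z$, $z'=\sqrt{AB}$ and $L'/L=\sqrt{B/A}$. From (8),

$$R_L(\mathcal A')+2z'-R_L(\mathcal A)-2z=M_t-G_t-(\sqrt A-\sqrt B)^2 .$$

Replacing $R_L(\mathcal A')$ by $R_{L'}(\mathcal A')$ changes this by $O(|Q_t|/z)$. This follows from (6) when $|Q_t|\le z/4$, and otherwise from the bound $k$ on their difference. Also $z-z'=\Lambda+O(1+|Q_t|)$. Hence

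$$\Phi'-\Phi=M_t-G_t-\frac{Q_t^2}{(\sqrt A+\sqrt B)^2}+\frac{\gamma\Lambda+O(1+|Q_t|)}{z}+O(\log z)\,\mathbf 1\{|Q_t|>z/4\}, \tag{19}$$

with constants independent of $\Lambda$.

*Upper bound.* Let $\gamma<\omega/4$. From (19) and Chebyshev's inequality,

$$zE(\Phi'-\Phi)\le-zEG_t-\Big(\frac14-\frac{C\log z}{z}\Big)EQ_t^2+\gamma\Lambda+C\Big(1+\sqrt{EQ_t^2}\Big).$$

If $EG_t\le\Lambda^{-4k}$, Lemma 8 makes the right side negative for large $\Lambda$ and $z_0$. Otherwise the right side is at most $-z\Lambda^{-4k}+C\Lambda$, which is negative for large $z_0$. So $\Phi$ is a supermartingale at the ends of blocks.

When $z$ first falls below $z_0$, (9) bounds the conditional mean of the final length by $R_L+2z=\Phi+O(1)$. Therefore

$$E_n(k)\le2\sqrt{\lambda n}-\tfrac12\gamma\log n+O(1).$$

*Lower bound.* Let $\gamma>\omega/4$. At the start of each block discard the pairs with position at least $b+L$. This leaves $\Phi$ unchanged and makes the state regular. Then use the threshold rule, so that $G_t=0$.

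If a block is about to have more than $\sqrt z$ insertions, stop for good and define $\Phi'$ to be the top level. This keeps all positions below 1, and it lowers $\Phi$ by at most $2z$. The number of insertions in a block is binomial with mean $O(\Lambda)$. For fixed $\Lambda$, stopping therefore contributes $o(1/z)$ to both $E(\Phi'-\Phi)$ and $EM_t$.

If we do not stop, then $Q_t=O(\sqrt z)$ and $(\sqrt A+\sqrt B)^2\sim4z$. Thus, as $z\to\infty$,

$$zE(\Phi'-\Phi)\ge\gamma\Lambda-\big(\tfrac14+o(1)\big)EQ_t^2-C(1+E|Q_t|),$$

where $Q_t$ refers to the unstopped rule. By Lemma 7 this is positive for large $\Lambda$ and $z_0$. So $\Phi$ is a submartingale. At the end the top level is at least $\Phi-2z_0$, and hence

$$E_n(k)\ge2\sqrt{\lambda n}-\tfrac12\gamma\log n+O(1).$$

Letting $\gamma\to\omega/4$ in both bounds gives (2). ∎

*Corollary.* Suppose that at most $q$ inspected items may be held undecided, all other decisions being final. Then the expected length is at most $2\sqrt{(q+1)n/(q+2)}$. For $q=1$ the optimum is

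$$\sqrt{8n/3}-\big(\tfrac1{10}+o(1)\big)\log n .$$

*Proof.* Let $a_t$ be the number of items definitely accepted by time $t$. Then (1) holds with $k=q+1$, and Theorems 2 and 5 give the upper bounds. For $k=2$, the rule used in Theorem 5 always holds one subsequence and at most one extension of it by a single item. Only that item is undecided. ∎

## 8. Final remarks

The first few cases show how quickly the prophet's advantage is recovered.

| Width $k$ | Leading term of $E_n(k)$ | Coefficient of $-\log n$ | Limiting fraction of the prophet's length |
|---|---|---|---|
| 1 | $\sqrt{2n}$ | $1/12$ | 0.707 |
| 2 | $\sqrt{8n/3}$ | $1/10$ | 0.816 |
| 3 | $\sqrt{3n}$ | $4/35$ | 0.866 |

Width 50 gives a limiting fraction above 0.99. For $k\ge n^{1/3}$, Theorem 3 and [4] show that $2\sqrt n-E_n(k)$ has order $n^{1/6}$, as it does for the prophet. We have not identified the limit law when $k/n^{1/3}$ tends to a positive constant.

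Our upper bound uses the requirement that the lengths in hand lie among $k$ consecutive integers. For a selector who may keep any $k$ subsequences, the results here give only a lower bound on the optimum. It would be interesting to know whether such a selector must also lose a fraction of order $1/k$. The exact constant when $q\ge2$ items may be held undecided is likewise left open.
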